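# Privacy Accounting Beyond One Pair: Joint Range and Optimal Reverse Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

For one pair of output distributions, a finite exact Rényi differential privacy (RDP) curve determines the $(\varepsilon,\delta)$ profile. A mechanism reports its worst pair at each order, and then the curve no longer determines the profile. We describe what remains of the equivalence for mechanisms whose RDP curve is finite at all orders.

We first give necessary and sufficient conditions for a profile and an RDP curve to be the exact profile and the exact curve of one mechanism. Apart from the known conversion from RDP, the only constraint is a convexity condition involving at most three orders at a time. This yields the optimal *reverse* conversion, the best lower bound on $\delta(\varepsilon)$ implied by an exact curve. The bound has a local formula in terms of three-valued privacy losses when the curve is twice differentiable and $\varepsilon\tanh(\varepsilon/2)$ is at least its limit at order one.

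We then consider mechanisms whose curve is exactly $\rho\alpha$, so that the zCDP–RDP gap is zero. For fixed $\rho>0$ and $\delta\to0$, their values of $\varepsilon$ span a window of width $2\sqrt{2\rho}+o(1)$, and the Gaussian mechanism is asymptotically at its least private end. The mechanisms at the other end depend on $\delta$ and have infinitely many neighboring pairs.

## 1 Introduction

A differential privacy (DP) guarantee can be reported as an $(\varepsilon,\delta)$ profile, a trade-off function (Dong et al., 2022), a privacy-loss distribution (PLD), or an RDP curve (Mironov, 2017). Su et al. (2026) show that these four descriptions of a fixed pair $(P,Q)$ determine one another, provided the RDP curve is finite at some order above one. They also measure the loss in passing to zero-concentrated DP (zCDP; Bun and Steinke, 2016) by the gap between the curve and its linear bound. A pair with zero gap has a Gaussian privacy loss.

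Guarantees are published for mechanisms, however, and a mechanism has many neighboring pairs. Its RDP curve is an upper envelope, and different pairs may be responsible for different orders. Su et al. point out that their theorem does not cover this case and leave it for future work. Two questions arise. (1) Which profiles and RDP curves can belong to the same mechanism? (2) If the RDP analysis of a mechanism is tight at every order, how much smaller than the converted bound can its true $\delta(\varepsilon)$ be?

The second question limits what any other accountant can gain over an exact RDP analysis. Existing conversions do not answer it. They treat the curve as an upper bound, which a mechanism that ignores its input also satisfies.

**Our Contributions.** We answer both questions for RDP curves that are finite at all orders.

- **The joint range.** We characterize the profiles and curves that occur together (Theorem 2.2). Each profile generates a two-parameter family of pairs by truncation of the privacy loss. The RDP curve must be convex relative to this family, and this condition together with the usual conversion is sufficient.

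- **The optimal reverse conversion.** The characterization gives the best lower bound on $\delta(\varepsilon)$ for every $\varepsilon\ge0$. For twice differentiable curves, and $\varepsilon$ above a threshold set by the curve at order one, the bound is a supremum of local quantities. Each uses only the value, slope and curvature at a single order (Theorem 3.1). We also give a closed-form lower bound (Proposition 3.2).

- **Information loss at zero gap.** For the curve $\rho\alpha$, the closed-form bound is sharp as $\varepsilon\to\infty$, including its constant (Theorem 4.1). Thus a mechanism with the same RDP curve as the Gaussian mechanism can have an $\varepsilon$ smaller by $2\sqrt{2\rho}-o(1)$ at a prescribed $\delta\to0$. The constant $2\sqrt{2\rho}$ is optimal.

**Related Work.** Conversions from RDP bounds were developed by Mironov (2017), Balle et al. (2020b) and Asoodeh et al. (2021). The closest result to ours is that of Riess et al. (2026). Proving a conjecture of Zhu et al. (2022), they show that the optimal conversion from a whole curve combines single-order conversions and is attained by two-point pairs. Chen et al. (2026) treat the conversion from zCDP to Gaussian DP. These results concern the least private mechanism compatible with a curve. Bok (2026) shows that the difference between worst-case pairs for the two notions matters for DP-SGD. To our knowledge, neither the joint range nor the optimal reverse conversion was known.

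Our tools have classical sources. Convexity relative to a two-parameter family is due to Beckenbach (1937). The sign-change arguments follow Karlin and Novikoff (1963). Extremal laws with an atom at a prescribed threshold, and polynomial minorants, come from Chebyshev–Markov–Krein theory (see Pinkus and Quesada, 2012). Integral formulas for the RDP curve in terms of the profile appear in Balle et al. (2020a) and Chourasia et al. (2025).

## 2 The Joint Range of Exact Privacy Notions

For a pair $(P,Q)$, let $L$ be the privacy loss $\log(dP/dQ)$ under $P$. For $\gamma\ge0$ and $t>0$, put
$$
H_{P,Q}(\gamma):=\sup_A\{P(A)-\gamma Q(A)\}=\mathbb E(1-\gamma e^{-L})_+,\qquad
K_{P,Q}(t):=\log\mathbb Ee^{tL}=tD_{1+t}(P\|Q).
$$
To record the reverse direction, set $K_{P,Q}(t):=K_{Q,P}(-1-t)$ for $t<-1$. We call $t$ the order and write
$$
J_+:=(0,\infty),\qquad J_\pm:=(-\infty,-1)\cup(0,\infty).
$$

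A *hockey-stick curve* is a convex function $H$ on $[0,\infty)$ with $(1-\gamma)_+\le H(\gamma)\le1$. These are exactly the functions $H_{P,Q}$ (Zhu et al., 2022). Since $H_{P,Q}$ determines $K_{P,Q}$, we identify a pair with its curve $H$ and write $K_H$. Swapping $P$ and $Q$ replaces $H(\gamma)$ by $1-\gamma+\gamma H(1/\gamma)$. We call $H$ *symmetric* if swapping leaves it unchanged.

A mechanism is defined on any set of datasets with a symmetric neighbor relation. Taking suprema over its ordered neighboring pairs gives
$$
\bar H:=\sup H_{P,Q},\qquad \bar K:=\sup K_{P,Q},\qquad \bar\delta(\varepsilon):=\bar H(e^\varepsilon).
$$
The function $\bar H$ is a symmetric hockey-stick curve. It is equivalent to the exact profile $\bar\delta$, to the best $f$-DP guarantee, and to the PLD of a tightly dominating pair (Dong et al., 2022; Zhu et al., 2022). It remains to relate $\bar H$ to $\bar K$, which we call the *exact RDP curve*.

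**Truncations.** Fix a hockey-stick curve $H$ and $-\infty\le a\le0\le b\le\infty$. The *truncation* $H_{a,b}$ is the pointwise supremum of all hockey-stick curves that lie below $H$ and equal $(1-\gamma)_+$ outside $(e^a,e^b)$. It is again such a curve. It describes the least private pair that obeys $H$ and has log-likelihood ratio in $[a,b]$. Write $K_{a,b}:=K_{H_{a,b}}$.

Let $J$ be $J_+$ or $J_\pm$. A function $R:J\to[0,\infty)$ is *$H$-convex on $J$* if $K_{a,b}(s)\ge R(s)$ for all $a,b$ and $s\in J$ that satisfy both of the following:

1. $a=-\infty$, or $K_{a,b}(r)>R(r)$ for some $r\in J$ with $r<s$;
2. $b=+\infty$, or $K_{a,b}(t)>R(t)$ for some $t\in J$ with $t>s$.

The functions $K_{a,b}$ play the role of chords: one that lies above $R$ on both sides of $s$ cannot lie below $R$ at $s$.

**Theorem 2.1 (Envelopes under a profile constraint).** *Let $H$ be a hockey-stick curve, let $J\in\{J_+,J_\pm\}$, and let $R:J\to[0,\infty)$. The following are equivalent.*

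*(a) $R=\sup_G K_G$ on $J$ for some nonempty family of hockey-stick curves $G\le H$.*

*(b) $R$ is $H$-convex on $J$.*

*(c) For every $s\in J$, some truncation of $H$ satisfies $K_{a,b}\le R$ on $J$ and $K_{a,b}(s)=R(s)$.*

Requiring the profile to be exact as well gives the answer to the first question.

**Theorem 2.2 (Joint range).** *Let $H$ be a symmetric hockey-stick curve. Let $R:J_+\to[0,\infty)$, and extend it to $J_\pm$ by $R(-1-t)=R(t)$. There is a mechanism with $\bar H=H$ and $\bar K=R$ if and only if both of the following hold.*

*(A) Every pair $G\le H$ on a two-point output space has $K_G\le R$ on $J_\pm$.*

*(B) $R$ is $H$-convex on $J_\pm$.*

*The mechanism can be chosen to depend on the data only through one counting query, on datasets of unbounded size.*

**Remark.** Condition (A) is the familiar two-point conversion (Balle et al., 2020b; Riess et al., 2026). It prevents the profile from being too large for the curve. Condition (B) prevents it from being too small.

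**Example 2.3 (No profile constraint).** The truncations of $H\equiv1$ are the two-point pairs. By Theorem 2.1, every finite exact RDP curve, including the Gaussian one, is an envelope of two-point pairs. If the curve is nonzero, the pairs given by (c) on $J_\pm$ have finite $a<0<b$, so each $K_{a,b}$ is strictly convex. The curve therefore cannot be affine on an interval. In particular, ordinary convexity, stated as the criterion in Riess et al. (2026, Section 2.1), does not suffice for a curve to be exact.

**Example 2.4 (One $(\varepsilon,d)$ guarantee).** The largest hockey-stick curve allowed by $(\varepsilon,d)$-DP in both directions is piecewise linear, with kinks at $e^{\pm\varepsilon}$. Its truncations have log-likelihood ratios in $\{a,-\varepsilon,\varepsilon,b\}$. A finite function is thus the exact RDP curve of an $(\varepsilon,d)$-DP mechanism precisely when it is convex on $J_\pm$ relative to these pairs.

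Proofs are in Appendix A.

## 3 The Optimal Reverse Conversion

In this section, $R$ is the exact RDP curve of some mechanism and is finite at all orders. Define
$$
\delta_-(\varepsilon):=\inf\{\bar\delta(\varepsilon):\ \text{mechanisms with }\bar K=R\}.
$$
Any pair with $K\le R$ on $J_\pm$ can be added to a mechanism without changing its curve. So can any mixture of such a pair with the trivial curve $(1-\gamma)_+$. The attainable values of $\bar\delta(\varepsilon)$ therefore form an interval. Its upper endpoint is the optimal forward conversion, and its lower endpoint is $\delta_-(\varepsilon)$.

For every $\varepsilon\ge0$, $\delta_-(\varepsilon)$ is the infimum of those $d$ for which $R$ passes the test in Example 2.4. We now make this more explicit.

### 3.1 A Local Formula

Fix $\varepsilon>0$. For $-\infty\le a<0$, $\varepsilon<b<\infty$ and $d>0$, consider the privacy loss with values $a,\varepsilon,b$ and probabilities
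$$
p_a=\frac{e^\varepsilon-1+d}{e^{\varepsilon-a}-1},\qquad
p_b=\frac{d}{1-e^{\varepsilon-b}},\qquad
p_\varepsilon=1-p_a-p_b .
$$
Let $\mathcal T_\varepsilon$ be the set of these pairs for which $p_\varepsilon\ge0$. The case $a=-\infty$ represents an output that only $Q$ can produce.

The curve of $T\in\mathcal T_\varepsilon$ joins the points $(e^a,1-e^a)$, $(e^\varepsilon,d)$ and $(e^b,0)$ linearly, and equals $(1-\gamma)_+$ elsewhere. Write $d(T):=d$, and define
$$
\delta_*(\varepsilon):=\sup\bigl\{d(T):\ T\in\mathcal T_\varepsilon,\ t>0,\ K_T(t)=R(t),\ K_T'(t)=R'(t),\ K_T''(t)\ge R''(t)\bigr\},\tag{3.1}
$$
with $\sup\emptyset=0$. Let $\kappa_0:=\lim_{t\downarrow0}R(t)/t$, the limiting RDP value as $\alpha\downarrow1$.

**Theorem 3.1 (Optimal reverse conversion).** *Suppose that $R$ is twice differentiable on $J_+$. Then $\delta_-(\varepsilon)\ge\delta_*(\varepsilon)$ for every $\varepsilon>0$. If also $\varepsilon\tanh(\varepsilon/2)\ge\kappa_0$, then*
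$$
\delta_-(\varepsilon)=\delta_*(\varepsilon).
$$

**Remark.** Since $\varepsilon\tanh(\varepsilon/2)\ge\varepsilon^2/(2+\varepsilon)$, the condition holds whenever $\varepsilon\ge\kappa_0+\sqrt{2\kappa_0}$. The optimal forward conversion uses values of the curve and two-point pairs. The reverse conversion also uses two derivatives, and it needs a third point, placed at $\varepsilon$.

### 3.2 A Closed-Form Bound

**Proposition 3.2.** *Suppose that $R$ is twice differentiable on $J_+$. Let $\varepsilon\ge0$ and $t>0$ satisfy $m:=R'(t)-\varepsilon>0$, and put $w:=m+R''(t)/m$. Then*
$$
\delta_-(\varepsilon)\ge\frac mw\,(1-e^{-w})\exp\{R(t)-t(\varepsilon+w)\}.
$$

The exponential factor is the usual Chernoff bound, evaluated at $\varepsilon+w$. When $m=\sqrt{R''(t)}$, the shift is $w=2\sqrt{R''(t)}$. The curvature of an exact RDP curve thus limits how far another accountant can improve on it. Proofs are in Appendix B.

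## 4 Information Loss for Mechanisms with Zero Gap

The mechanism-level version of the gap of Su et al. (2026) is $\rho t(t+1)-\bar K(t)$, where $\rho$ is the optimal zCDP parameter. It vanishes identically when $\bar K$ equals the Gaussian curve $R(t)=\rho t(t+1)$. Put $\mu:=\sqrt{2\rho}$ and
$$
\Lambda_\rho(\varepsilon):=\frac{1-e^{-2\mu}}2\exp\left\{-\frac{(\varepsilon-\rho+\mu)(\varepsilon-\rho+3\mu)}{2\mu^2}\right\}.
$$

**Theorem 4.1 (Reverse conversion at zero gap).** *Fix $\rho>0$ and let $R(t)=\rho t(t+1)$. Then $\delta_-(\varepsilon)\ge\Lambda_\rho(\varepsilon)$ for every $\varepsilon\ge\rho$, and*
$$
\lim_{\varepsilon\to\infty}\frac{\delta_-(\varepsilon)}{\Lambda_\rho(\varepsilon)}=1 .
$$

For a mechanism $\mathcal M$, let $\varepsilon_{\mathcal M}(\delta):=\inf\{\varepsilon\ge0:\bar\delta(\varepsilon)\le\delta\}$.

**Corollary 4.2 (The window of possible $\varepsilon$).** *Fix $\rho>0$ and put $\varepsilon_0(\delta):=\rho+2\sqrt{\rho\log(1/\delta)}$. Let $\mathcal M$ range over all mechanisms with $\bar K(t)=\rho t(t+1)$. As $\delta\to0$,*
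$$
\sup_{\mathcal M}\varepsilon_{\mathcal M}(\delta)=\varepsilon_0(\delta)+o(1),\qquad
\inf_{\mathcal M}\varepsilon_{\mathcal M}(\delta)=\varepsilon_0(\delta)-2\sqrt{2\rho}+o(1).
$$
*The Gaussian mechanism attains the supremum up to $o(1)$.*

The lower bound also applies at ordinary parameters. At $\rho=1/2$ and $\delta=10^{-5}$, it shows that every zero-gap mechanism has $\varepsilon>3.22$.

**Why the width is $2\mu$.** The following picture is not used in the proof. A pair that touches the Gaussian curve from below at order $t$ has, after tilting by $e^{tL}$, a loss of variance at most $\mu^2$. Such a loss cannot avoid an interval longer than $2\mu$ centered at its mean. On the other hand, a law on the two endpoints of an interval of length $2\mu$ is sub-Gaussian with variance proxy $\mu^2$ (Hoeffding, 1963). So the pairs of a mechanism can all essentially skip $(\varepsilon,\varepsilon+2\mu)$ while their envelope stays Gaussian. Proofs are in Appendix C.

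## 5 Discussion and Limitations

For mechanisms with finite RDP curves, conditions (A) and (B) are the only relations between the exact profile and the exact curve. Any mechanism-level extension of the equivalence theorem to this class must follow from them. A zero gap shows that $\rho$ summarizes the RDP curve without loss, but the curve itself leaves $\varepsilon$ undetermined by about $2\sqrt{2\rho}$ at small $\delta$.

The extremal mechanisms show what cannot be inferred from a curve, and we make no claim about their utility. They depend on the target $\varepsilon$. No zero-gap mechanism improves on the Gaussian profile at one $\varepsilon$ without being worse at another, since (A.1) below would then make its RDP curve strictly smaller. The examples also need infinitely many pairs: if there are finitely many, analyticity forces one of them to have the Gaussian curve.

We do not treat curves that become infinite at some order. When $\varepsilon\tanh(\varepsilon/2)<\kappa_0$, Example 2.4 still determines $\delta_-$, but we do not know a local formula.

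## Appendix A. Proofs for Section 2

For a hockey-stick curve $G$, put
$$
u_G(\gamma):=G(\gamma)-(1-\gamma)_+,\qquad N_G(t):=\int_0^\infty\gamma^{t-1}u_G(\gamma)\,d\gamma .
$$
Then $0\le u_G(\gamma)\le\min\{1,\gamma\}$, and
$$
e^{K_G(t)}=1+t(t+1)N_G(t),\qquad t\in J_\pm.\tag{A.1}
$$
For $t>0$, this follows from Tonelli's theorem and the identity $\int_0^\infty\gamma^{t-1}(1-\gamma e^{-L})_+\,d\gamma=e^{tL}/(t(t+1))$. Swapping the pair replaces $u_G(\gamma)$ by $\gamma u_G(1/\gamma)$, and hence $N_G(t)$ by $N_G(-1-t)$. This gives the case $t<-1$.

Write $N_{a,b}:=N_{H_{a,b}}$ and $\bar N(t):=(e^{R(t)}-1)/(t(t+1))$. Since $t(t+1)>0$ on $J_\pm$, comparing $K_G$ with $R$ is the same as comparing $N_G$ with $\bar N$.

### A.1 Three Lemmas

**Lemma A.1 (Crossing).** *Let $G\le H$ be hockey-stick curves, and suppose that $\Delta:=G-H_{a,b}$ is negative somewhere. Then there is an interval $(\gamma_1,\gamma_2)\subseteq(e^a,e^b)$ with $\Delta\le0$ on it and $\Delta\ge0$ off it. One can take $\gamma_1=0$ if $a=-\infty$, and $\gamma_2=\infty$ if $b=\infty$.*

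*Proof.* The open set $\{\Delta<0\}$ lies in $(e^a,e^b)$. Take the smallest interval containing it, extended to $0$ if $a=-\infty$ and to $\infty$ if $b=\infty$.

Suppose that $\Delta(\gamma)>0$ at a point of this interval. Choose $\gamma'<\gamma$ with $\Delta(\gamma')<0$, or $\gamma'=0$ if $a=-\infty$. Choose $\gamma''>\gamma$ with $\Delta(\gamma'')<0$, or $\gamma''=\infty$ if $b=\infty$. Replace $H_{a,b}$ by $\max\{G,H_{a,b}\}$ on $(\gamma',\gamma'')$.

The new function agrees with $H_{a,b}$ near each of $\gamma',\gamma''$ that lies in $(0,\infty)$, so it is convex. It lies below $H$ and equals $(1-\gamma)_+$ outside $(e^a,e^b)$. It exceeds $H_{a,b}$ at $\gamma$, which contradicts the maximality of $H_{a,b}$. ∎

**Lemma A.2 (Continuity).** *If $a'\le a\le0\le b\le b'$, then*
$$
0\le H_{a',b'}(\gamma)-H_{a,b}(\gamma)\le\ell(\gamma):=(e^a-e^{a'})+\gamma(e^{-b}-e^{-b'}).
$$
*Hence $H_{a,b}(\gamma)$ is continuous in $(a,b)$ on the compact square $[-\infty,0]\times[0,\infty]$, and $N_{a,b}(t)$ is continuous at finite $(a,b)$.*

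*Proof.* The first inequality follows from the definition. Put $G:=H_{a',b'}$. Being convex and bounded, $G$ is nonincreasing. Since $G(e^{a'})=1-e^{a'}$, we get $u_G(\gamma)\le e^a-e^{a'}$ for $\gamma\le e^a$. For $\gamma\ge e^b$, convexity gives
$$
u_G(\gamma)\le(1-\gamma e^{-b'})_+\le\gamma(e^{-b}-e^{-b'}).
$$
Thus $\max\{G-\ell,(1-\gamma)_+\}$ is one of the curves in the supremum defining $H_{a,b}$. This proves the second inequality. Continuity of $N_{a,b}(t)$ follows by bounded convergence. ∎

**Lemma A.3 (Realization).** *Consider a nonempty family of pairs that is closed under swapping and whose functions $K$ are finite. There is a mechanism, depending only on one count, whose $\bar H$ and $\bar K$ are the suprema over this family.*

*Proof.* The functions $H_{P,Q}$ and $K_{P,Q}$ are continuous. By the Lindelöf property of their strict hypographs, a countable subfamily $(P_j,Q_j)_{j\ge1}$ has the same two suprema. On a dataset with count $k$, release a sample from
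$$
\bigotimes_{j\le k}P_j\otimes\bigotimes_{j>k}Q_j .
$$
The outputs for counts $k$ and $k-1$ differ only in coordinate $k$. Their privacy loss is therefore that of $(P_k,Q_k)$. ∎

### A.2 Proof of Theorem 2.1

The implication (c) ⇒ (a) is immediate.

**(a) ⇒ (b).** Suppose that $a,b,s$ satisfy conditions 1 and 2, but $K_{a,b}(s)<R(s)$. Choose $G$ in the family with $K_G(s)>K_{a,b}(s)$. Put $\Delta:=G-H_{a,b}$ and
$$
F(v):=\int_0^\infty\gamma^{v-1}\Delta(\gamma)\,d\gamma\in[-\infty,\infty),\qquad v\in J.
$$
Then $F(s)>0$. If $a$ is finite, then $F(r)<0$ for some $r<s$. If $b$ is finite, then $F(t)<0$ for some $t>s$.

If both $a$ and $b$ are infinite, then $\Delta\le0$, which contradicts $F(s)>0$. In all other cases Lemma A.1 applies.

If only $b$ is finite, then $(\gamma^{t-s}-\gamma_2^{t-s})\Delta(\gamma)\ge0$ for all $\gamma>0$. So $F(t)\ge\gamma_2^{t-s}F(s)>0$, a contradiction. If only $a$ is finite, the same argument gives $F(r)\ge\gamma_1^{r-s}F(s)>0$.

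If both are finite, choose $c_1,c_2$ such that
$$
\psi(\gamma):=c_1\gamma^{r-s}+c_2\gamma^{t-s}-1
$$
vanishes at $\gamma_1$ and $\gamma_2$. Both constants are positive, because one power is decreasing and the other is increasing. Then $\psi$ is convex in $\log\gamma$, so $\psi\Delta\ge0$ everywhere. Integrating against $\gamma^{s-1}$ gives $c_1F(r)+c_2F(t)\ge F(s)>0$, again a contradiction.

**(b) ⇒ (c).** Fix $s\in J$. If $R(s)=0$, take $a=b=0$. Otherwise fix $0<c<\bar N(s)$. We first find a truncation $T$ with
$$
N_T(s)=c\quad\text{and}\quad N_T\le\bar N\ \text{ on }J.\tag{A.2}
$$
We will use the following bounds, valid for $r<s<t$ and $X>0$:
$$
\int_X^\infty\gamma^{s-1}u_G\,d\gamma\le X^{s-t}N_G(t),\qquad
\int_0^{1/X}\gamma^{s-1}u_G\,d\gamma\le X^{r-s}N_G(r).\tag{A.3}
$$

*Step 1: a path of truncations.* Applying (b) with $a=-\infty$ and $b=\infty$ gives $N_H(s)>c$. By Lemma A.2 and monotone convergence, $N_{-z_0,z_0}(s)>c$ for some finite $z_0$.

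For $\lambda\in(0,1)$, consider the ray $(a,b)=(-(1-\lambda)z,\lambda z)$, $z\ge0$. Along it, $N_{a,b}(s)$ is continuous and nondecreasing, starts at $0$, and eventually exceeds $c$. Choose a point $(a_\lambda,b_\lambda)$ at which it equals $c$, and let $T_\lambda$ be the corresponding truncation. The curve $T_\lambda$ does not depend on this choice, since ordered continuous curves with the same finite integral coincide.

We have $\min\{|a_\lambda|,b_\lambda\}<z_0$, so $(a_\lambda,b_\lambda)$ is locally bounded on $(0,1)$. If $\lambda_n\to\lambda\in(0,1)$, every limit point of $(a_{\lambda_n},b_{\lambda_n})$ is a valid choice for $\lambda$. Hence $\lambda\mapsto N_{T_\lambda}(v)$ is continuous for every $v$.

*Step 2: connectedness.* Let $U$ be the set of $\lambda$ for which $N_{T_\lambda}$ exceeds $\bar N$ at some order in $J$ below $s$. Let $V$ be the corresponding set for orders above $s$. Both sets are open. They are disjoint by (b), because $N_{T_\lambda}(s)<\bar N(s)$. If some $\lambda$ lies in neither, then $T_\lambda$ satisfies (A.2). Otherwise one of the two sets is empty, because $(0,1)$ is connected.

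Suppose that $V=\emptyset$. Let $\lambda\uparrow1$ along a sequence for which $(a_\lambda,b_\lambda)$ converges to some $(a,b)$ in the compact square. Note that $|a_\lambda|<z_0$ once $\lambda>1/2$. If $b$ were finite, then $a=0$, and $c=N_{0,b}(s)=0$. Hence $b=\infty$.

Put $T:=H_{a,\infty}$. Since $V$ is empty, Fatou's lemma gives $N_T\le\bar N$ at all orders above $s$. The first bound in (A.3), together with $a_\lambda>-z_0$, gives $N_T(s)=c$. Since $b=\infty$ and $c<\bar N(s)$, condition (b) forces $N_T\le\bar N$ at all orders below $s$. Thus (A.2) holds. If $U=\emptyset$, let $\lambda\downarrow0$ and use the second bound in (A.3) in the same way.

*Step 3: equality at $s$.* Let $c\uparrow\bar N(s)$, and pass to a subsequence along which the parameters of the truncations in (A.2) converge. By Fatou's lemma, the limiting truncation satisfies $N\le\bar N$ on $J$. Since $J$ contains orders on both sides of $s$, (A.3) gives equality at $s$. ∎

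### A.3 Proof of Theorem 2.2

Suppose that the mechanism exists. Condition (B) follows from Theorem 2.1.

For (A), let $C$ be the closed convex hull of the points $(P(A),Q(A))$, over all neighboring pairs and all events. It contains the diagonal of $[0,1]^2$. For a pair of Bernoulli laws with parameters $(p,q)$, the quantity $e^{K(t)}$ is jointly convex and lower semicontinuous in $(p,q)$. By data processing, every point of $C$ therefore has $K\le R$.

Now take a Bernoulli pair below $H$, labeled so that $p\ge q$. If $(p,q)\notin C$, then there are $\theta,\gamma$ with
$$
\theta p-\gamma q>\sup_{(p',q')\in C}(\theta p'-\gamma q').
$$
Testing against $(q,q)$ gives $\theta>0$, so we may take $\theta=1$. Testing against $(1,1)$ then gives $\gamma>0$. The display now says $p-\gamma q>H(\gamma)$, a contradiction. This proves (A).

Conversely, assume (A) and (B). Take the truncations supplied by Theorem 2.1(c) on $J_\pm$, all two-point pairs below $H$, and the swaps of all these pairs. By the symmetry of $H$ and $R$, every member lies below $H$ and has $K\le R$. The truncations attain $R$. The two-point reductions of any pair realizing $H$ attain $H$. Lemma A.3 supplies the mechanism. ∎

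## Appendix B. Proofs for Section 3

Take any mechanism with $\bar K=R$, where $R$ is twice differentiable, and fix $t>0$. Theorem 2.1(c) gives a pair $G\le\bar H$ for which $K_G$ touches $R$ from below at $t$. Therefore
$$
G(e^\varepsilon)\le\bar\delta(\varepsilon),\qquad K_G(t)=R(t),\qquad K_G'(t)=R'(t),\qquad K_G''(t)\le R''(t).\tag{B.1}
$$

### B.1 Proof of Theorem 3.1

For $0<d<1$, put
$$
H^d(\gamma):=\max\{1-(1-d)e^{-\varepsilon}\gamma,\ d\}.
$$
A hockey-stick curve $G$ lies below $H^d$ exactly when $G(e^\varepsilon)\le d$.

For finite $b$, the truncations of $H^d$ are of two types. If the two-point pair with parameters $(a,b)$ has value at most $d$ at $e^\varepsilon$, then $H^d_{a,b}$ is that pair. Otherwise $H^d_{a,b}$ is the member of $\mathcal T_\varepsilon$ with parameters $(a,b,d)$. Conversely, every member of $\mathcal T_\varepsilon$ equals the corresponding $H^d_{a,b}$. These statements hold because a convex function lies below its chords.

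**Lower bound.** Let $(T,t)$ be admissible in (3.1), and suppose that some mechanism with curve $R$ has $\bar\delta(\varepsilon)<d:=d(T)$. Take $G$ from (B.1). Then $F:=N_G-N_T$ satisfies
$$
F(t)=F'(t)=0,\qquad F''(t)\le0 .
$$
We have $G\le H^d$, and $\Delta:=G-T$ is negative at $e^\varepsilon$. So Lemma A.1 applies, with $\gamma_2<\infty$. If $\gamma_1=0$, then
$$
0<\int_0^\infty\log(\gamma/\gamma_2)\,\gamma^{t-1}\Delta\,d\gamma=F'(t)-F(t)\log\gamma_2=0 .
$$
If $\gamma_1>0$, then
$$
0<\int_0^\infty\log(\gamma/\gamma_1)\log(\gamma/\gamma_2)\,\gamma^{t-1}\Delta\,d\gamma=F''(t)\le0 .
$$
Both are impossible. Hence $\delta_-(\varepsilon)\ge\delta_*(\varepsilon)$.

**Upper bound.** Assume $\varepsilon\tanh(\varepsilon/2)\ge\kappa_0$. The claim is trivial if $R\equiv0$ or $\delta_*(\varepsilon)=1$. Otherwise $R>0$ on $J_+$, and we fix $d$ with $\delta_*(\varepsilon)<d<1$. We construct an $(\varepsilon,d)$-DP mechanism with curve $R$.

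*Step 1: $R$ is $H^d$-convex on $J_+$.* Suppose that $(a,b,s)$ violates the definition. Then $a<0$, because $a=0$ gives $K_{a,b}\equiv0$, for which condition 1 fails. Also $b<\infty$, because $H^d_{a,\infty}\ge\min\{d,1-e^a\}$ gives $K_{a,\infty}(s)=\infty$. The truncation is not of the two-point type, because Theorem 2.1 shows that $R$ is convex relative to $H\equiv1$. So it belongs to $\mathcal T_\varepsilon$.

If $a=-\infty$, its loss is at least $\varepsilon$. Since $\varepsilon>\kappa_0$, we then have $K_{a,b}(r)\ge\varepsilon r>R(r)$ for small $r>0$. In every case, there are orders $0<r<s<t$ with $K_{a,b}>R$ at $r$ and $t$, and $K_{a,b}<R$ at $s$.

Now increase $b$, keeping $a$ and $d$ fixed. The truncation stays in $\mathcal T_\varepsilon$, and $K_{a,b}$ increases continuously to infinity, uniformly on $[r,t]$. Stop at the first $b$ for which $K_{a,b}\ge R$ on $[r,t]$. Then $K_{a,b}-R$ has a local minimum equal to zero at an interior point. This is admissible in (3.1), so $d\le\delta_*(\varepsilon)$, a contradiction.

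By Theorem 2.1, for every $s>0$ there is a truncation $W=H^d_{a,b}$ with $K_W\le R$ on $J_+$ and $K_W(s)=R(s)$. Since $0<R(s)<\infty$, we have $a<0<b<\infty$. It remains to control the reverse direction of $W$.

*Step 2: comparing the two directions.* Consider a mutually absolutely continuous pair whose loss has one negative value $a$ and finitely many positive values. For $t>0$, the function
$$
\varphi(x):=\frac{\sinh((t+\frac12)x)}{\sinh(x/2)}
$$
is strictly increasing on $(0,\infty)$. We have $e^{tL}-e^{-(1+t)L}=(1-e^{-L})\varphi(|L|)$ and $\mathbb E(1-e^{-L})=0$. Therefore
$$
e^{K(t)}-e^{K(-1-t)}=\mathbb E\bigl[(1-e^{-L})\{\varphi(|L|)-\varphi(|a|)\}\bigr].\tag{B.2}
$$

Suppose that $W$ is of the two-point type. Theorem 2.1, with $H\equiv1$ and $J=J_\pm$, gives a two-point pair $B$ with $K_B\le R$ on $J_\pm$ and equality at $s$. Both $W$ and $B$ are maxima of $(1-\gamma)_+$ and a line, so $W-B$ changes sign at most once. Both $K_W$ and $K_B$ are tangent to $R$ at $s$, so $W-B$ is orthogonal to $\gamma^{s-1}$ and $\gamma^{s-1}\log\gamma$. Hence $W=B$.

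In this case $K_W\le R$ on $J_\pm$, and so $a$ is finite. Moreover $b\ge|a|$, since otherwise (B.2) would give $K_W(-1-s)>R(s)$.

*Step 3: $a\ge-\varepsilon$.* Suppose that $a<-\varepsilon$. For either type of $W$, all positive loss values are then at least $\varepsilon$. So $W$ is affine on $[e^{-\varepsilon},e^\varepsilon]$ and exceeds $1-\gamma$ at $\gamma=e^{-\varepsilon}$.

It follows that $W$ lies above, and differs from, the curve of randomized response with loss $\pm\varepsilon$. Letting $t\downarrow0$ in (A.1) shows that randomized response has $N(0)=\mathbb EL=\varepsilon\tanh(\varepsilon/2)$. Thus
$$
\varepsilon\tanh(\varepsilon/2)<N_W(0)=\lim_{t\downarrow0}K_W(t)/t\le\kappa_0 ,
$$
a contradiction.

Since $a\ge-\varepsilon$, the swap of $W$ has profile zero at $\varepsilon$. If $W\in\mathcal T_\varepsilon$, its positive loss values are at least $|a|$, so (B.2) gives $K_W\le R$ on $J_\pm$. For the two-point type, this bound was shown in Step 2.

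Apply Lemma A.3 to all the pairs $W$ and their swaps. The resulting mechanism has $\bar K=R$ and $\bar\delta(\varepsilon)\le d$. Letting $d\downarrow\delta_*(\varepsilon)$ completes the proof. ∎

### B.2 Proof of Proposition 3.2

Take $G$ from (B.1), and let $L$ be its loss. Let $\mathbb E_t$ denote expectation after tilting by $e^{tL-R(t)}$, and put $Y:=L-\varepsilon$. Then
$$
\mathbb E_tY=m,\qquad \mathbb E_tY^2\le m^2+R''(t)=mw .
$$
Moreover,
$$
G(e^\varepsilon)=e^{R(t)-t\varepsilon}\,\mathbb E_t[Y_+\,g(Y)],\qquad g(y):=\int_t^{t+1}e^{-\theta y}\,d\theta .
$$
The function $g$ is positive, decreasing and convex. Hence, for all real $y$,
$$
y_+\,g(y)\ge y\{g(w)+g'(w)(y-w)\}.
$$
For $y\ge0$ this is the tangent inequality, and for $y<0$ the right side is negative. Taking expectations gives
$$
\mathbb E_t[Y_+\,g(Y)]\ge m\,g(w)+g'(w)(\mathbb E_tY^2-mw)\ge m\,g(w)=\frac mw(1-e^{-w})e^{-tw}.
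$$
Since the mechanism was arbitrary, the proposition follows. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $x:=\varepsilon-\rho$. Here $R'(t)=\rho+\mu^2t$ and $R''(t)=\mu^2$. Apply Proposition 3.2 with $t=(x+\mu)/\mu^2$, so that $m=\mu$ and $w=2\mu$. This gives $\delta_-(\varepsilon)\ge\Lambda_\rho(\varepsilon)$.

For large $\varepsilon$, Theorem 3.1 gives $\delta_-(\varepsilon)=\delta_*(\varepsilon)$. Take any sequence $\varepsilon\to\infty$, and for each $\varepsilon$ any $(T,t)$ admissible in (3.1). It suffices to prove $\limsup d(T)/\Lambda_\rho(\varepsilon)\le1$. Put $\kappa:=R'(t)$. Implied constants depend only on $\rho$.

*Step 1: the order is large.* Since $1/(1-e^{-R})\le1+1/R$ and $R'(t)/R(t)=(2t+1)/(t(t+1))$,
$$
(\log N_T)'(t)=(\log\bar N)'(t)=\frac{R'(t)}{1-e^{-R(t)}}-\frac{2t+1}{t(t+1)}\le\kappa .
$$
Put $v(y):=u_T(e^y)/u_T(1)$. The function $u_T$ is convex on $[0,1]$, vanishes at $0$, and is nonincreasing on $[1,\infty)$. So $v(y)\le\min\{1,e^y\}$. Since $u_T$ is affine on $[1,e^\varepsilon]$, we also have $v(y)\ge1-e^{y-\varepsilon}$ on $[0,\varepsilon]$.

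Thus $Z:=\int_0^\infty v\ge\varepsilon-1$, and $v\le1$ implies $\int_0^\infty y\,v(y)\,dy\ge Z^2/2$. As $\log N_T$ is convex, for $\varepsilon\ge3$ we obtain
$$
\kappa\ge(\log N_T)'(0)=\frac{\int_{\mathbb R}y\,v(y)\,dy}{\int_{\mathbb R}v(y)\,dy}\ge\frac{Z^2/2-1}{Z+1}\ge\frac{Z-2}2\ge\frac{\varepsilon-3}2 .
$$
Hence $t\to\infty$, and $\eta:=(1+\kappa)^2e^{-R(t)}$ satisfies $\varepsilon\eta\to0$.

*Step 2: the negative atom is negligible.* Tilt the loss of $T$ by $e^{tL-R(t)}$. The tilted law has mean $\kappa$ and variance at least $\mu^2$. Since $p_a\le e^a$, its mass at $a$ satisfies $\pi_a\le e^{a-R(t)}$. So $\pi_a(1+\kappa-a)^2\le2\eta$. If $a=-\infty$, this atom is absent.

Let $\kappa'$ and $\sigma^2$ be the mean and variance of the tilted law conditioned on $\{\varepsilon,b\}$. Then
$$
\kappa'-\kappa=\frac{\pi_a(\kappa-a)}{1-\pi_a}=O(\eta),\qquad
\mu^2\le(1-\pi_a)\sigma^2+\frac{\pi_a(\kappa-a)^2}{1-\pi_a}\le\sigma^2+O(\eta).
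$$
Put $m:=\kappa'-\varepsilon$ and $y:=b-\kappa'$. Then $my=\sigma^2\ge\mu^2-O(\eta)$, and the conditional mass at $b$ is $m/(m+y)$. Therefore
$$
d(T)\le\frac m{m+y}\bigl(1-e^{-(m+y)}\bigr)e^{R(t)-tb}.
$$

*Step 3: optimization.* Put $z:=\mu^2t=\kappa-\rho$. Then $x+m=z+O(\eta)$ and $b-\rho=x+m+y$. Define $\tilde y:=zy/(x+m)=y(1+O(\eta))$. We have
$$
2\mu^2\{R(t)-tb\}=z^2-2z(x+m+y)=-(x+m)^2-2(x+m)\tilde y+O(\eta^2).
$$
Dividing by $\Lambda_\rho(\varepsilon)$ gives
$$
\frac{d(T)}{\Lambda_\rho(\varepsilon)}\le\frac{2m}{m+y}\cdot\frac{1-e^{-(m+y)}}{1-e^{-2\mu}}\,
\exp\left\{-\frac{2x(m+\tilde y-2\mu)+m^2+2m\tilde y-3\mu^2}{2\mu^2}+o(1)\right\}.
$$
Since $m\tilde y\ge\mu^2-O(\eta)$, we have $m+\tilde y\ge2\mu-O(\eta)$. By Step 1, $x(m+\tilde y-2\mu)\ge-o(1)$.

Pass to a subsequence on which $m+\tilde y$ converges in $[2\mu,\infty]$. If the limit exceeds $2\mu$, the right side tends to $0$. If it equals $2\mu$, then $m\tilde y\ge\mu^2-o(1)$ forces $m,\tilde y,y\to\mu$, and the right side is at most $1+o(1)$. ∎

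### C.2 Proof of Corollary 4.2

Every $\rho$-zCDP mechanism is $(\varepsilon_0(\delta),\delta)$-DP (Bun and Steinke, 2016). For the Gaussian mechanism, $L\sim N(\rho,\mu^2)$, and for each fixed $h>0$,
$$
\bar\delta(\varepsilon)\ge(1-e^{-h})\,\mathbb P(L>\varepsilon+h).
$$
The upper $p$-quantile of $N(0,1)$ is $\sqrt{2\log(1/p)}+o(1)$ as $p\to0$. So the Gaussian mechanism has $\varepsilon_{\mathcal M}(\delta)\ge\varepsilon_0(\delta)-h-o(1)$. Since $h$ is arbitrary, both claims about the supremum follow.

For the infimum, note that $\Lambda_\rho(\varepsilon)$ is a constant multiple of $\exp\{-(\varepsilon-\rho+2\mu)^2/(2\mu^2)\}$. Fix $h>0$ and apply Theorem 4.1. At $\varepsilon=\varepsilon_0(\delta)-2\mu-h$ we get $\delta_-(\varepsilon)/\delta\to\infty$, so for small $\delta$ no mechanism in the class is $(\varepsilon,\delta)$-DP. At $\varepsilon=\varepsilon_0(\delta)-2\mu+h$ we get $\delta_-(\varepsilon)/\delta\to0$, so for small $\delta$ some mechanism in the class is. Since $h$ is arbitrary, the infimum is $\varepsilon_0(\delta)-2\mu+o(1)$. ∎
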